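# CANDECOMP/PARAFAC: BLOCK TERMS FOR GROUPS OF DIVERGING COMPONENTS OF ANY SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a real $I\times J\times K$ array $\mathcal Z$ has no best rank-$R$ approximation, Candecomp/Parafac (CP) components diverge. For $R\le\min(I,J,K)$, Stegeman described their limit by block terms, for groups of at most four components and under assumptions on the limit itself. We prove, for every $R\le\min(I,J,K)$ and almost all $\mathcal Z$, that the optimal limit has multilinear rank $(R,R,R)$ and a unique decomposition into indecomposable block terms. Every CP sequence whose error tends to the infimum splits into groups that converge to these terms, whatever their sizes. Each term of size at most five is a three-way Jordan block. Every combination of Jordan blocks occurs on an open set of data. However, for every $R\ge16$ there is also an open set of data whose limit contains a block of size 16 with no nonsingular slicemix in any mode.

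**Key words.** tensor decomposition, low-rank approximation, Candecomp, Parafac, border rank, block decomposition, diverging components

**AMS subject classifications.** 15A21, 15A69, 14P10, 49M27

## 1. Introduction

A CP decomposition with $R$ components is an array

$$\mathcal Y=\sum_{r=1}^R\omega_r\,(\mathbf a_r\circ\mathbf b_r\circ\mathbf c_r),\tag{1.1}$$

where the vectors have length one. Let $S_R(I,J,K)$ be the set of real $I\times J\times K$ arrays of this form, and let $\overline S$ be its closure. The Frobenius distance from a data array $\mathcal Z$ to $S_R(I,J,K)$ need not be attained [8], and then some weights in a minimizing sequence are unbounded [14]. The sequence approaches the solutions of the problem

$$\text{Minimize }\|\mathcal Z-\mathcal Y\|\quad\text{subject to}\quad\mathcal Y\in\overline S.\tag{1.2}$$

For $R\le\min(I,J,K)$, Stegeman [17] writes the limit as a sum of block terms in the sense of [7], one for each group of diverging components. His analysis covers groups of two or three and makes three assumptions:

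- I. Each group of $d\ge2$ components converges to an array of rank larger than $d$.
- II. The limit of a group of three has a specified canonical form.
- III. The component matrices of the block term decomposition have rank $R$.

Uniqueness of the terms is proved there for groups of two. Larger groups are left open, as regards both uniqueness and canonical forms. Groups of four are treated in [18], where the decomposition is called a three-way Jordan form, and further in [6]. The case $R=2$ is analyzed in [8], [16].

The canonical forms in [17], [18] are derived for almost all *limits*. Limits without a nonsingular slicemix are set aside as exceptional in [17], [19]. This does not settle what happens for almost all *data*, since (1.2) can send an open set of data into a set of limits of small dimension. On the algebraic side, the complex $d\times d\times d$ arrays of full multilinear rank and border rank $d$ have been classified for $d\le5$ [4], [12], [13], [15]. For $d=5$ there are 107 classes. These results do not say which classes solve (1.2) with positive probability.

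In this paper, we prove Assumptions I–III for almost all data. The resulting block term decomposition, its uniqueness, and the convergence of the groups hold for all group sizes. We obtain the canonical form for groups of up to five components. We also show that limits without a nonsingular slicemix have positive probability when $R\ge16$.

Section 2 states the results. Section 3 proves the decomposition theorem, section 4 constructs the open sets of data, and section 5 contains a discussion. Two longer proofs are in the appendix.

We write $(\mathbf P,\mathbf Q,\mathbf W)\cdot\mathcal X$ for multilinear matrix multiplication and $\mathbf P\cdot_i\mathcal X$ for multiplication in mode $i$ only. Arrays related by nonsingular $\mathbf P,\mathbf Q,\mathbf W$ are *equivalent*. The tangent space to the equivalence class of $\mathcal X$ is

$$\mathsf T(\mathcal X)=\{\mathbf P\cdot_1\mathcal X+\mathbf Q\cdot_2\mathcal X+\mathbf W\cdot_3\mathcal X\}.$$

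An array is *concise* if its multilinear rank equals its size. Its *slice space* is the span of its frontal slices. It has a *nonsingular slicemix* in a mode if some combination of its slices in that mode is nonsingular. We abbreviate the closure of $S_d(d,d,d)$ to $\overline S_d$.

## 2. From diverging CP components to a unique decomposition in block terms

A *block decomposition* of $\mathcal X$ is a sum $\mathcal X=\sum_j\mathcal X_j$ of nonzero arrays such that, in each mode, the spaces spanned by the mode vectors of the $\mathcal X_j$ are linearly independent. An array is *indecomposable* if it has no block decomposition with two terms.

Let $\mathbf N$ be the $d\times d$ nilpotent Jordan matrix. The *three-way Jordan block* is

$$\mathcal J_d=[\,\mathbf I\mid\mathbf N\mid\dots\mid\mathbf N^{d-1}\,].$$

It is the multiplication table of $\mathbb R[t]/(t^d)$. For $d=2,3$ it has the canonical forms (2.3) and (2.4) of [17].

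**Theorem 2.1.** *Let $R\le\min(I,J,K)$. For all $\mathcal Z$ in an open set $\Omega$ whose complement has measure zero, the following hold.*

(a) *Problem (1.2) has a unique solution $\mathcal X$, and $\mathcal X$ has multilinear rank $(R,R,R)$.*

(b) *We have*

$$\mathcal X=\sum_{j=1}^m\mathcal X_j,\qquad\mathcal X_j=(\mathbf S_j,\mathbf T_j,\mathbf U_j)\cdot\mathcal G_j,\tag{2.1}$$

*where each $\mathcal G_j\in\overline S_{d_j}$ is concise and indecomposable, $\sum d_j=R$, and $[\mathbf S_1|\dots|\mathbf S_m]$, $[\mathbf T_1|\dots|\mathbf T_m]$, $[\mathbf U_1|\dots|\mathbf U_m]$ have rank $R$. The terms $\mathcal X_j$ are unique up to order.*

(c) *Let $\mathcal Y^{(n)}$ be any sequence of decompositions (1.1) whose error tends to the infimum. For large $n$, its components can be partitioned into groups of sizes $d_1,\dots,d_m$ whose sums converge to $\mathcal X_1,\dots,\mathcal X_m$. No nonempty proper part of a group has a bounded sum, even along a subsequence.*

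(d) *If $d_j\le5$, we may take $\mathcal G_j=\mathcal J_{d_j}$.*

**Corollary 2.2.** *In Theorem 2.1, if $d_j\ge2$, then all weights in group $j$ diverge and $\operatorname{rank}(\mathcal X_j)>d_j$. A best rank-$R$ approximation exists if and only if $m=R$. If $\max d_j\le5$, then $\operatorname{rank}(\mathcal X)=2R-m$.*

The next result shows that every Jordan form is needed, and that part (d) does not extend to all sizes.

**Theorem 2.3.** *Let $R=d_1+\dots+d_k+16l\le\min(I,J,K)$, with $k,l\ge0$ and arbitrary positive integers $d_i$. On a nonempty open subset of $\Omega$, decomposition (2.1) has exactly $k+l$ terms. Their cores are $\mathcal J_{d_1},\dots,\mathcal J_{d_k}$ and $l$ arrays of size $16\times16\times16$. In each of the latter, every combination of slices in any mode has rank at most 10.*

In particular, for $R\le5$ the equivalence classes of limits that have positive probability correspond exactly to the partitions of $R$.

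## 3. Theoretical results

The *centroid* of $\mathcal X$ is the space of triples $(\mathbf P,\mathbf Q,\mathbf W)$ with $\mathbf P\cdot_1\mathcal X=\mathbf Q\cdot_2\mathcal X=\mathbf W\cdot_3\mathcal X$. We use the following known results.

- **(K1)** The centroid of a concise array is a commutative unital algebra [13, Theorem 1.11].
- **(K2)** For $d\le5$, there are finitely many equivalence classes of concise complex $d\times d\times d$ arrays of border rank $d$. For $d\le4$, each has a nonsingular slicemix in some mode [12, Theorems 1.1 and 1.3].
- **(K3)** For $d=5$, those with no nonsingular slicemix in any mode are, up to equivalence and permutation of modes, the five arrays $T_{\mathcal O_{54}},\dots,T_{\mathcal O_{58}}$ of [13, Theorem 1.7].
- **(K4)** The multiplication table of a commutative algebra of dimension $R$ with $m$ maximal ideals has rank at least $2R-m$ [1].

We also use the existence of semialgebraic selections, and the smoothness of semialgebraic maps outside a closed set of lower dimension [2].

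### 3.1. Uniqueness of a decomposition in block terms

**Lemma 3.1.** *A nonzero array has exactly one block decomposition into indecomposable terms, up to order.*

*Proof.* Restrict to the mode spaces, so that $\mathcal X$ is concise. The projections onto the mode spaces of a block term form an idempotent of the centroid. Conversely, an idempotent satisfies $\mathbf P\cdot_1\mathcal X=(\mathbf P,\mathbf Q,\mathbf W)\cdot\mathcal X$ and so defines a block term. Block decompositions therefore correspond to decompositions of the unit into orthogonal idempotents. By (K1), there is exactly one with primitive idempotents. ∎

### 3.2. Results on the optimal solution for almost all data

A *tangent vector* of $\overline S$ at $\mathcal X$ is a limit of $t_n(\mathcal Y_n-\mathcal X)$, where $t_n>0$ and $\mathcal Y_n\to\mathcal X$ in $\overline S$. Call an indecomposable term *small* if its concise core lies in $\overline S_d$ for some $d\le5$.

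In the next lemma, generic uniqueness is known [10], and part (b) is an instance of generic strict complementarity in semialgebraic optimization [9]. We include the short proofs.

**Lemma 3.2.** *There is an open set $\Omega$, with complement of measure zero, on which (1.2) has a unique solution $\mathcal X=\pi(\mathcal Z)$ and the following hold.*

(a) *The map $\pi$ is smooth, and the multilinear rank of $\pi(\mathcal Z)$ is locally constant.*

(b) *If finitely many tangent vectors at $\mathcal X$ sum to zero, then each lies in the image of the derivative $D\pi(\mathcal Z)$.*

(c) *This image lies in $\mathsf T(\mathcal X)+\sum_j\mathsf D_j$. Here $j$ runs over the indecomposable terms of $\mathcal X$ that are not small, and $\mathsf D_j$ is the tensor product of the mode spaces of $\mathcal X_j$.*

*Proof.* The function $\rho(\mathcal Z)=\frac12\operatorname{dist}(\mathcal Z,\overline S)^2$ is semialgebraic, hence smooth off a closed set of lower dimension. If $\mathcal X$ is optimal for $\mathcal Z$, then $\rho\le\frac12\|\cdot-\mathcal X\|^2$ with equality at $\mathcal Z$. Where $\rho$ is smooth, this gives $\mathcal X=\mathcal Z-\nabla\rho(\mathcal Z)$. So $\mathcal X$ is unique, $\pi$ is smooth, and $D\pi$ is symmetric.

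Select the component matrices and concise cores of the indecomposable terms of $\pi(\mathcal Z)$ semialgebraically. After removing another closed set of lower dimension, these are smooth, and their sizes and the rank of $D\pi$ are locally constant. By (K2), we may also assume that each small core stays locally in one complex equivalence class. This gives (a), and differentiating the decomposition gives (c).

The fiber of $\pi$ through $\mathcal Z$ is locally a manifold with tangent space $\ker D\pi(\mathcal Z)$. For $\mathcal Z'$ in this fiber, optimality gives $\langle\mathcal Z'-\mathcal X,\mathcal V\rangle\le0$ for every tangent vector $\mathcal V$. For tangent vectors that sum to zero, equality holds throughout. Each of them is then orthogonal to $\ker D\pi$, and symmetry of $D\pi$ gives (b). ∎

### 3.3. Results on decompositions in block terms

Let $\mathcal X\in\overline S$ have multilinear rank $(R,R,R)$, and fix a block decomposition. In suitable bases,

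$$\mathcal X=\operatorname{blockdiag}(\mathcal G_1,\dots,\mathcal G_m,\mathcal O),\tag{3.1}$$

where the $\mathcal G_j$ are concise and $\mathcal O$ is a zero block of size $(I-R)\times(J-R)\times(K-R)$. Let $\mathsf D$ be the space of block-diagonal arrays and $\mathsf O$ the space of arrays with zero diagonal blocks.

Consider the group of scalings that multiply the three coordinate spaces of block $j$ by $\lambda_j,\mu_j,\nu_j$, with $\lambda_j\mu_j\nu_j=1$. It fixes $\mathsf D$ pointwise and preserves $\overline S$ and $\mathsf T(\mathcal X)$. On an off-diagonal block $(i,j,k)$ it acts by $\lambda_i\mu_j\nu_k$. This character is nontrivial both on the positive scalings and on the sign changes. In particular,

$$\mathsf T(\mathcal X)=(\mathsf T(\mathcal X)\cap\mathsf D)\oplus(\mathsf T(\mathcal X)\cap\mathsf O).\tag{3.2}$$

**Lemma 3.3.** *Suppose that every tangent vector of $\overline S$ at $\mathcal X$ that lies in $\mathsf O$ belongs to $\mathsf T(\mathcal X)$. Then $\mathcal G_j\in\overline S_{d_j}$ for some $d_j$ with $\sum d_j=R$. Near $\mathcal X$, the set $\overline S$ consists of the arrays*

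$$\mathcal Y=e^\eta\cdot\operatorname{blockdiag}(\mathcal Y_1,\dots,\mathcal Y_m,\mathcal O),\qquad\mathcal Y_j\in\overline S_{d_j}\text{ near }\mathcal G_j.\tag{3.3}$$

*Here $\eta$ is near zero in a linear space of matrix triples, and $\eta$ and the $\mathcal Y_j$ are part of a smooth coordinate system on $\mathbb R^{I\times J\times K}$ at $\mathcal X$. In any decomposition (1.1) of $\mathcal Y$, each block term of (3.3) is the sum of a group of $d_j$ components, and these groups are disjoint.*

*Proof.* Let $\mathsf N$ be the orthogonal complement of $\mathsf T(\mathcal X)\cap\mathsf O$ in $\mathsf O$. It is invariant under the scalings. Choose a space of triples $\eta$ that is mapped isomorphically onto $\mathsf T(\mathcal X)\cap\mathsf O$ by the infinitesimal action on $\mathcal X$. Then

$$(\eta,\mathcal D,\mathcal N)\mapsto e^\eta\cdot(\mathcal X+\mathcal D+\mathcal N),\qquad\mathcal D\in\mathsf D,\ \mathcal N\in\mathsf N,$$

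is a local diffeomorphism. We claim that $\mathcal N=0$ on $\overline S$ near $\mathcal X$.

Otherwise, there are arrays $\mathcal X+\mathcal D_n+\mathcal N_n\in\overline S$ with $\mathcal D_n\to0$ and $0\ne\mathcal N_n\to0$. Fix $\epsilon>0$. The orbit of $\mathcal N_n$ under positive scalings is connected and unbounded. For large $n$ we can therefore scale $\mathcal N_n$ to norm $\epsilon$ without changing $\mathcal X+\mathcal D_n$. A convergent subsequence gives $\mathcal X+\mathcal N(\epsilon)\in\overline S$, where $\mathcal N(\epsilon)\in\mathsf N$ has norm $\epsilon$. Letting $\epsilon\to0$ produces a unit tangent vector in $\mathsf N$. This contradicts the hypothesis and proves the claim.

Now let $\mathcal Y$ be block-diagonal, near $\mathcal X$, and of the form (1.1). Its three component matrices have full column rank. The coordinate projections $\mathbf P,\mathbf Q$ onto a block satisfy $\mathbf P\cdot_1\mathcal Y=\mathbf Q\cdot_2\mathcal Y$. Contracting with vectors dual to $\mathbf b_r$ and $\mathbf c_r$ shows that $\mathbf a_r$ is an eigenvector of $\mathbf P$. Hence each $\mathbf a_r$ lies in one block, and each block is the sum of the corresponding components.

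The number of components in block $j\le m$ is at least each of the three dimensions of $\mathcal G_j$. In each mode these dimensions sum to $R$. So all three equal the number $d_j$ of components, and the last block receives none. Taking limits gives (3.3). Conversely, all arrays (3.3) lie in $\overline S$. ∎

Call $\mathcal G\in\overline S_d$ *rigid* if every smooth curve $\mathcal G(s)$ in $\overline S_d$, defined for $s$ of both signs with $\mathcal G(0)=\mathcal G$, has $\mathcal G'(0)\in\mathsf T(\mathcal G)$.

**Lemma 3.4.** *For $d\le5$, a concise, indecomposable, rigid array in $\overline S_d$ is equivalent to $\mathcal J_d$.*

*Proof.* See the appendix. ∎

*Proof of Theorem* 2.1. Take $\Omega$ from Lemma 3.2.

(a) Let arrays of the form (1.1) converge to $\mathcal X$. For each of them, choose an $R$-dimensional space $L_n$ that is spanned by rank-1 matrices and contains all $\mathbf b_r\mathbf c_r^T$. Then $\mathbb R^I\otimes L_n\subset\overline S$. Along a subsequence $L_n\to L$, and so $\mathcal X\in\mathbb R^I\otimes L\subset\overline S$.

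Suppose the mode-1 rank of $\mathcal X$ is less than $R$. Choose $\mathbf e$ outside the column space of the mode-1 unfolding, and $\mathbf M\in L$ outside its row space. Both $\pm\,\mathbf e\circ\mathbf M$ are tangent vectors, so $\mathbf e\circ\mathbf M\in\operatorname{im}D\pi$. But this direction is not tangent to the manifold of unfoldings of constant rank, which contradicts Lemma 3.2(a). The other modes are analogous.

(b) Use the indecomposable terms in (3.1). If $\mathcal V\in\mathsf O$ is a tangent vector, so are its images under the sign changes, and these sum to zero. Lemma 3.2 gives $\mathcal V\in\mathsf T(\mathcal X)+\mathsf D$, and (3.2) gives $\mathcal V\in\mathsf T(\mathcal X)$. Now apply Lemmas 3.3 and 3.1.

(c) A minimizing sequence is bounded and converges to the unique solution $\mathcal X$. Lemma 3.3 supplies the groups and their convergence. Suppose that $e$ components of group $j$, with $0<e<d_j$, have a bounded sum along a subsequence. Passing to limits gives $\mathcal X_j=\mathcal X'+\mathcal X''$, where the mode ranks of the two terms are at most $e$ and $d_j-e$. Since $\mathcal X_j$ has mode ranks $d_j$, this is a block decomposition, a contradiction.

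(d) A smooth curve through $\mathcal G_j$ in $\overline S_{d_j}$ gives a curve in $\overline S$ by keeping the other blocks fixed. Lemma 3.2(b) and (c) apply to its derivative. Taking the $j$th diagonal block shows that $\mathcal G_j$ is rigid, and Lemma 3.4 applies. ∎

*Proof of Corollary* 2.2. The weights diverge by (c), applied to single components. An array of rank $d$ and multilinear rank $(d,d,d)$ has a block decomposition into rank-1 terms. By Lemma 3.1, this gives the assertions on $\operatorname{rank}(\mathcal X_j)$ and on existence. If $\max d_j\le5$, the core of $\mathcal X$ is the multiplication table of $\prod_j\mathbb R[t]/(t^{d_j})$. Its rank is at least $2R-m$ by (K4), and at most $\sum(2d_j-1)$ by polynomial interpolation. ∎

## 4. Some examples

We call $\mathcal X\in\overline S$ *sharp* for a smooth function $\psi$, defined near $\mathcal X$, if $\psi(\mathcal X)=0$ and the following holds for some constant $C>0$. For each $\mathcal Y\in\overline S$ near $\mathcal X$, there is $\mathcal Y'\in\overline S$ with

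$$\psi(\mathcal Y')=0,\qquad\|\mathcal Y-\mathcal Y'\|\le C\psi(\mathcal Y).\tag{4.1}$$

This is a local form of the weak sharp minima of [5].

**Lemma 4.1.** *Let $\mathcal X$ be sharp for $\psi$, and fix a neighborhood of $\mathcal X$. For a nonempty open set of data, all solutions of (1.2) are zeros of $\psi$ in that neighborhood.*

*Proof.* Since $\psi\ge0$ on $\overline S$ near $\mathcal X$, there is $C_1>0$ such that

$$\langle\nabla\psi(\mathcal X),\mathcal Y-\mathcal X\rangle\ge-C_1\|\mathcal Y-\mathcal X\|^2\quad\text{for all }\mathcal Y\in\overline S.$$

For $0<\tau<1/(2C_1)$, it follows that $\mathcal X$ is the unique solution for $\mathcal Z_0=\mathcal X-\tau\nabla\psi(\mathcal X)$. For $\mathcal Z$ near $\mathcal Z_0$, every solution $\mathcal Y$ is therefore near $\mathcal X$. Also, the gradient of $\frac12\|\mathcal Z-\cdot\|^2-\tau\psi$ has norm at most $\tau/(2C)$ near $\mathcal X$. With $\mathcal Y'$ as in (4.1),

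$$0\ge\tfrac12\|\mathcal Z-\mathcal Y\|^2-\tfrac12\|\mathcal Z-\mathcal Y'\|^2\ge\tfrac12\tau\psi(\mathcal Y).$$

Hence $\psi(\mathcal Y)=0$. ∎

**Lemma 4.2.** *Let each $\mathcal G_j\in\overline S_{d_j}$ be concise and sharp for $\psi_j$, with centroid of dimension $d_j$. Then the array (3.1) has the local description (3.3), and it is sharp for $\sum_j\psi_j(\mathcal Y_j)$.*

*Proof.* By (K1), the centroid of a concise block-diagonal array is the product of the centroids of its blocks. So the centroid of (3.1) has dimension $R+I(I-R)+J(J-R)+K(K-R)$. Nearby arrays of rank $R$ have centroids of this same dimension. By upper semicontinuity, the dimension is constant on $\overline S$ near $\mathcal X$.

Let $(\mathbf P,\mathbf Q,\mathbf W)$ multiply the three coordinate spaces of block $j$ by $t_j$, where the $t_j$ are distinct. This triple lies in the centroid of $\mathcal X$. By constancy of the dimension, it lies within $O(\|\mathcal Y-\mathcal X\|)$ of the centroid of each nearby $\mathcal Y\in\overline S$. Hence the operators

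$$\Delta_1=\mathbf P\cdot_1{}-\mathbf Q\cdot_2{},\qquad\Delta_2=\mathbf P\cdot_1{}-\mathbf W\cdot_3{}$$

map tangent vectors into $\mathsf T(\mathcal X)$. They annihilate $\mathcal X$, so they preserve $\mathsf T(\mathcal X)$. Since $\Delta_1^2+\Delta_2^2$ is invertible on $\mathsf O$, the hypothesis of Lemma 3.3 holds. Sharpness follows by applying (4.1) to each $\mathcal Y_j$ in (3.3). ∎

**Example I.** The array $\mathcal J_d$ is indecomposable and has a centroid of dimension $d$, namely $\mathbb R[t]/(t^d)$. We show that it is sharp. This is trivial for $d=1$, with $\psi=0$.

For $d\ge2$ and $\mathcal Y$ near $\mathcal J_d$, let $\mathbf M$ be the traceless part of $\mathbf Y_2\mathbf Y_1^{-1}$, and put $\psi=\operatorname{tr}\mathbf M^2$. If $\mathcal Y\in\overline S_d$, the matrices $\mathbf Y_k\mathbf Y_1^{-1}$ commute and have real eigenvalues. The characteristic polynomial $t^d+a_2t^{d-2}+\dots+a_d$ of $\mathbf M$ thus satisfies $|a_k|=O(\psi^{k/2})=O(\psi)$.

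Since $\mathbf M$ is near $\mathbf N$, a Krylov matrix $\mathbf H$ near $\mathbf I$ takes it to a companion matrix $\mathbf N_a$, with $\mathbf N_0=\mathbf N$. Then

$$\mathbf Y_k=\mathbf H\,r_k(\mathbf N_a)\,\mathbf H^{-1}\mathbf Y_1,$$

where $r_k$ is a polynomial of degree less than $d$, near $t^{k-1}$. Replacing $a$ by zero gives an array $\mathcal Y'$ that is equivalent to $\mathcal J_d$ and satisfies (4.1). In particular, the zeros of $\psi$ in $\overline S_d$ near $\mathcal J_d$ are equivalent to $\mathcal J_d$.

**Example II.** Let

$$B=\mathbb R[x_1,x_2,x_3]/(x_1^2-1,\,x_2^2-1,\,x_3^2-1),\qquad A=B[z]/(z^2).$$

The sixteen squarefree monomials form a basis of $A$. Let $U$ be the span of $1,x_1,x_2,x_3,z$, and $U'$ the span of the other eleven. Write $f=f_0+f_1$ with $f_0\in U$ and $f_1\in U'$. Let $\partial f\in B$ be the coefficient of $z$ in $f$, and let $\ell(f)\in\mathbb R$ be the coefficient of $x_1x_2x_3z$. Define a $16\times16\times16$ array by the trilinear form

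$$\mathcal W(f,g,h)=\ell(f_1g_0h_0+f_0g_1h_0+f_0g_0h_1)+\partial f_0\,\partial g_0\,\partial h_0.\tag{4.2}$$

Arrays without a nonsingular slicemix are known to arise as limits of linearly dependent rank-1 terms [3], [11], [19]. The new property of $\mathcal W$ is its sharpness.

**Lemma 4.3.** *The array $\mathcal W$ is concise, lies in $\overline S_{16}$, has a centroid of dimension 16, and is sharp for a function $\psi$. Each zero of $\psi$ in $\overline S_{16}$ near $\mathcal W$ has the following properties.*

(a) *Every combination of slices in any mode has rank at most 10.*

(b) *Its slice space contains exactly eight rank-1 matrices up to scale. Their column vectors cannot be divided into two nonempty sets with independent spans.*

*Proof.* See the appendix. ∎

*Proof of Theorem* 2.3. Apply Lemmas 4.2 and 4.1 to $\mathcal J_{d_1},\dots,\mathcal J_{d_k}$ and $l$ copies of $\mathcal W$, and intersect the open set with $\Omega$. It remains to show that the blocks of size 16 are indecomposable. By Theorem 2.1(b), each indecomposable term of such a block has a concise core in some $\overline S_d$. Its slice space is a limit of spaces that contain rank-1 matrices, so it contains one. Every rank-1 matrix in the slice space of the block belongs to a single term. Lemma 4.3(b) therefore allows only one term. ∎

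## 5. Discussion

For $R\le\min(I,J,K)$ and almost all data, the block term description of the optimal limit needs no assumptions on the limit and no bound on the group sizes. When all groups have at most five components, fitting Jordan cores, as proposed in [17], [18], can represent the optimal solution exactly. For $R\ge16$, Jordan cores fail to represent it on a set of positive probability.

We have not determined the smallest size of a non-Jordan block that occurs with positive probability. Our results place it between 6 and 16. They also do not cover $R>\min(I,J,K)$, or sequences whose error does not tend to the infimum.

## Appendix. Proofs

### Proof of Lemma 3.4

**Part 1: $\mathcal G$ has a nonsingular slicemix in some mode.** The array $\mathcal J_d$ is equivalent to the symmetric array with ones where $i+j+k=d+2$. We may therefore permute the modes and assume that the slice space $L$ of $\mathcal G$ contains $\mathbf I$.

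We use the correspondence between such arrays and matrix algebras; see [15]. Let $H_d$ be the closure, in the Grassmannian, of the set of real conjugates of the diagonal algebra. A concise array whose slice space contains $\mathbf I$ lies in $\overline S_d$ exactly when that space lies in $H_d$. The set $H_d$ contains each algebra generated by a nonderogatory matrix with real eigenvalues. It also contains the direct sums of members of $H_e$ and $H_{d-e}$.

Thus $L$ is a commutative algebra with real eigenvalues, acting on $V=\mathbb R^d$. By indecomposability, $L=\mathbb R\mathbf I\oplus\mathfrak m$ with $\mathfrak m$ nilpotent. If $\dim\mathfrak m/\mathfrak m^2\le1$, then $\mathcal G$ is equivalent to $\mathcal J_d$. Assume that $\dim\mathfrak m/\mathfrak m^2\ge2$.

By rigidity, a smooth curve $L_s$ in $H_d$ through $L$ agrees modulo $s^2$ with $\mathbf P_sL\mathbf Q_s$. Since $\mathbf I\in L_s$, we may take $\mathbf Q_s=\mathbf P_s^{-1}$. Conjugating back and differentiating gives the following test. For smooth traceless elements $x_i(s),y_i(s)$ of $L_s$,

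$$\sum_ix_i(s)y_i(s)=sf+O(s^2)\quad\Longrightarrow\quad f\in\mathfrak m^2.\tag{A.1}$$

We obtain a contradiction in each of three cases.

*Case 1: $\mathfrak m^2=0$.* Write $V=V_0\oplus V_1$, where $V_1$ is the common kernel of $\mathfrak m$. Then $\mathfrak m$ is a subspace of $\operatorname{Hom}(V_0,V_1)$ of dimension $d-1$.

Let $t$ be the lower triangular nilpotent Jordan matrix. Split $t^k$ into blocks according to $V_0\oplus V_1$, and multiply its two diagonal blocks by $s$. Call the result $x_k(s)$. The spaces

$$L_s=\operatorname{span}(\mathbf I,x_1(s),\dots,x_{d-1}(s))$$

are conjugate to $\mathbb R[t]$ for $s\ne0$. At $s=0$, the nilpotent part is the space of Toeplitz matrices in $\operatorname{Hom}(V_0,V_1)$.

For $d\le5$, this space has a dense orbit in the Grassmannian under $GL(V_0)\times GL(V_1)$. Indeed, its annihilator is zero, the span of a nonsingular $2\times2$ matrix, or the generic $2\times3$ Kronecker pencil. So the whole Grassmannian gives points of $H_d$.

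By rigidity, every tangent direction of the Grassmannian at $\mathfrak m$ comes from a conjugation. Only the diagonal blocks of the conjugating matrix contribute to $\operatorname{Hom}(V_0,V_1)$. Hence the orbit of $\mathfrak m$ is open, and we may take $\mathfrak m$ to be the Toeplitz space. Now $x_1(s)^2=sx_2(s)$ contradicts (A.1).

*Case 2: $\dim\mathfrak m^2/\mathfrak m^3=1$.* Choose $x\in\mathfrak m$ with $x^2\notin\mathfrak m^3$, and let $x^e\ne0=x^{e+1}$. Then $\mathfrak m^2=x^2L$. By subtracting multiples of $x$, we can choose the other generators $y_i$ so that $xy_i=0$. It follows that $y_iy_k\in\mathbb Rx^e$.

Write $V=\mathbb R[x]v\oplus V'$, where $x^ev\ne0$ and $V'$ is invariant under $x$. The dimension of $V'$ equals the number of the $y_i$, which is one or two. If $x$ vanishes on $V'$, then, after subtracting multiples of $x^e$,

$$y_iv=\alpha_i\in V',\qquad y_ip=\beta_i(p)\,x^ev+\gamma_ip\quad(p\in V'),$$

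with $\gamma_i\in\operatorname{End}(V')$. The conditions on $y_iy_k$ say that $\gamma_i\gamma_k$, $\gamma_i\alpha_k$ and $\beta_i\gamma_k$ vanish, and that $\beta_i(\alpha_k)=\beta_k(\alpha_i)$.

Suppose first that $x|_{V'}$ and all $\gamma_i$ vanish. This is automatic if $\dim V'=1$. The pairs $(\alpha_i,\beta_i)$ span a Lagrangian subspace of $V'\oplus V'^*$. By diagonalizing the associated symmetric form, we may assume $\alpha_i\in\mathbb Rp_i$ and $\beta_i\in\mathbb Rp_i^*$ for a basis $(p_i)$ of $V'$. Replace $y_1$ by $y_1(s)=y_1+s\,p_1p_1^*$. Then

$$y_1(s)^2=\beta_1(\alpha_1)x^e+sy_1(s),$$

and the products of $y_1(s)$ with the other generators vanish. For $s\ne0$, the resulting algebra is $\mathbb R\oplus L'$. If $\dim V'=1$, then $L'$ is generated by the nonderogatory matrix $x$. This shows that every algebra of Case 2 with $d=4$ lies in $H_4$. If $\dim V'=2$, then $L'$ is such an algebra. In both situations $L_s\in H_d$. The identity $x\,(y_1(s)-\frac sd\mathbf I)=-\frac sdx$ contradicts (A.1).

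Otherwise $d=5$, $e=2$, and $V'$ has a basis $p,p'$ in which $x$ or some $\gamma_i$ sends $p$ to $p'$. Let $n$ agree with $x$ on $\mathbb R[x]v$ and vanish on $V'$. Define

$$\alpha:v\mapsto p',\qquad\beta:p\mapsto x^2v,\qquad\gamma:p\mapsto p',$$

each being zero on the other basis vectors. The relations above put all $y_i$ in $W=\operatorname{span}(n^2,\alpha,\beta,\gamma)$. So $L$ is a hyperplane in the algebra $L^+=\operatorname{span}(\mathbf I,n)+W$ that contains $\mathbf I$ and $n^2$. All such hyperplanes are algebras, and they form a projective 3-space $\mathcal P$.

Let $\Gamma$ be the group of matrices that normalize $L^+$ and preserve the flag

$$\operatorname{span}(x^2v,p')\subset\operatorname{span}(xv,x^2v,p').$$

It contains the shears $v\mapsto v+\lambda p$ and $xv\mapsto xv+\lambda p'$, which add multiples of $\alpha$ to $\gamma$ and to $n$, respectively. It also contains the scalings of $p'$. Hence each hyperplane in $\mathcal P$ that contains neither $\alpha$ nor $\beta$ is conjugate to

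$$L^\flat=\operatorname{span}(\mathbf I,n,n^2,\alpha+\beta,\gamma).$$

The matrix $n(s)$ acting by $p\mapsto sv$, $v\mapsto xv$, $xv\mapsto x^2v$, $x^2v\mapsto sp'$, $p'\mapsto0$ satisfies

$$n(s)^3=s(\alpha+\beta),\qquad n(s)^4=s^2\gamma.$$

So $\mathbb R[n(s)]$ extends to a smooth curve through $L^\flat$, and $\mathcal P\subset H_5$.

For a curve $L_s$ in $\mathcal P$ through $L$, the socle is $L_s\cap W$, also modulo $s^2$. Its joint image and joint kernel form the flag above. A conjugation that induces this curve modulo $s^2$ therefore preserves the flag, $W$, and $L^+=L_s+W$ modulo $s^2$. By rigidity, the $\Gamma$-orbit of $L$ is open in $\mathcal P$, so we may take $L=L^\flat$. Now $n(s)\,n(s)^2=s(\alpha+\beta)$ contradicts (A.1).

*Case 3: $\dim\mathfrak m^2/\mathfrak m^3=2$.* Here $d=5$, $\mathfrak m^3=0$, and $\dim\mathfrak m/\mathfrak m^2=2$. After transposing if necessary, $\dim\mathfrak m^2V\ge2$.

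Suppose that $V$ is not cyclic. Then $V/\mathfrak mV$, $\mathfrak mV/\mathfrak m^2V$ and $\mathfrak m^2V$ have dimensions $2,1,2$. Products in $\mathfrak m$ have the form $xy=b(x)\otimes a(y)$, where $b$ maps onto $\mathfrak m^2V$. Commutativity forces $a=0$, which is impossible. So $V$ is the regular representation of

$$L=\mathbb R[x,y]/\big((x^2+\epsilon y^2)+(x,y)^3\big),\qquad\epsilon\in\{0,\pm1\}.$$

In $\mathbb R[t]/(t^5)$, put $x_s=st$ and $y_s=s(t^2+\epsilon t^4)$. In the basis $1,x_s,y_s,x_sy_s,y_s^2$, the structure constants are polynomials in $s$, and at $s=0$ they are those of $L$. The relation $x_s^2+\epsilon y_s^2=sy_s$ contradicts (A.1).

**Part 2: $\mathcal G$ has no nonsingular slicemix in any mode.** By (K2), $d=5$. View $\mathcal G$ as a trilinear form on three spaces $E_i\oplus K_i$, with $\dim E_i=2$ and $\dim K_i=3$. Consider the forms with the following properties.

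- The form vanishes whenever two arguments lie in the spaces $K_i$.
- Contraction maps $K_1$ isomorphically onto the hyperplane $Q_1$ of bilinear forms on $E_2\times E_3$ that annihilate a nonzero $\phi_1\in E_2\otimes E_3$. The same holds for $K_2,Q_2,\phi_2$ and $K_3,Q_3,\phi_3$.
- There are $2\times2$ matrices $\alpha,\beta,\gamma$ with $\phi_1=\beta\omega\gamma^T$, $\phi_2=\alpha\omega\gamma^T$ and $\phi_3=\alpha\omega\beta^T$, where $\omega$ is the standard skew matrix.

The restriction $\tau$ to $E_1\times E_2\times E_3$ is arbitrary. All five arrays in (K3) are of this type over $\mathbb C$. In the tensor notation of [13, Theorem 1.7], with stars denoting dual bases, the columns of $\alpha,\beta,\gamma$ are as follows.

| Array | $\alpha$ | $\beta$ | $\gamma$ |
|---|---|---|---|
| $\mathcal O_{58}$ | $-a_1^*,\ a_5^*$ | $b_3^*,\ b_4^*$ | $c_2^*,\ -c_1^*$ |
| $\mathcal O_{57}$ | $0,\ a_5^*$ | $b_3^*,\ b_4^*$ | $c_2^*,\ -c_1^*$ |
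| $\mathcal O_{56}$ | $a_5^*,\ a_5^*-a_1^*$ | $0,\ b_3^*$ | $c_2^*,\ 0$ |
| $\mathcal O_{55},\mathcal O_{54}$ | $a_5^*,\ a_5^*$ | $0,\ b_3^*$ | $c_2^*,\ 0$ |

In each row, the three spaces $E_i\otimes\phi_i$ span a 4-dimensional subspace of $E_1\otimes E_2\otimes E_3$. The relations among them are therefore exactly the triples $(\alpha k,-\beta k,\gamma k)$, $k\in\mathbb C^2$. So the $\phi_i$ determine $\alpha,\beta,\gamma$ up to scalars and a common right factor. This remains true in smooth families.

Contraction with a vector outside $K_1$ has two nonzero off-diagonal blocks and a zero block on $K_2\times K_3$, so it has rank at least two. Also, $Q_1$ is spanned by rank-1 matrices. Hence $K_1$ is the span of the vectors with a rank-1 contraction, and likewise for $K_2,K_3$. Since $\mathcal G$ is real, the $K_i$ are real. We may then take the $\phi_i$ and $\alpha,\beta,\gamma$ real.

Suppose that $\alpha,\beta,\gamma$ are nonsingular. We may take them to be identities. Changing the complements $E_i$ changes $\tau$ by an arbitrary element of $\sum E_i^*\otimes Q_i$. The annihilator of this sum is $\Lambda^3\mathbb R^2=0$, so we may take $\tau=0$.

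Let $\mathcal G(s)$, indexed by $0,\dots,4$, have entry $s^{n-1}$ where $i+j+k=4$ and exactly $n$ indices exceed one, and zeros elsewhere. Then $\mathcal G(0)$ is the array just obtained, and $\mathcal G(s)$ is equivalent to $\mathcal J_5$ for $s\ne0$. Entry $(2,2,0)$ of $\mathcal G'(0)$ is one, whereas this entry vanishes on $\mathsf T(\mathcal G(0))$. So $\mathcal G(0)$ is not rigid. By taking limits, we also see that all real forms of the stated type lie in $\overline S_5$.

Suppose instead that, say, $\alpha$ has rank one. Choose $\alpha'$ such that $\det(\alpha+s\alpha')$ has a nonzero derivative at zero. This defines a smooth curve in $\overline S_5$ with fixed spaces $K_i$. By rigidity, it is induced modulo $s^2$ by changes of bases.

These changes preserve the $K_i$ modulo $s^2$. To see this, let $f\in K_1$ have contraction $k'\otimes k''$, and suppose that $f+sf'$ has a rank-1 contraction modulo $s^2$. Let $u$ be the $E_1$-component of $f'$. If $u\ne0$, the off-diagonal blocks force

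$$Q_2(u,\cdot)=\mathbb Rk'',\qquad Q_3(u,\cdot)=\mathbb Rk'.$$

Then $\phi_2$ and $\phi_3$ have rank one and determine $k''$ and $k'$ up to scale. Thus $u=0$ except for $f$ on at most one line, and the remaining rank-1 elements still span $Q_1$.

The changes of bases therefore act on the $\phi_i$ and on their relations. This gives $\alpha+s\alpha'\equiv\mathbf P_s\alpha\mathbf R_s$ modulo $s^2$, which contradicts the choice of $\alpha'$. ∎

### Proof of Lemma 4.3

Let $A_k$ be the span of the monomials of degree at most $k$, so that $U=A_1$ and $U\cdot U=A_2$. The form $\ell(fg)$ pairs complementary monomials. Hence $A_k^\perp=A_{3-k}$, and $U'$ is dual to $A_2$. We need two further facts.

**(F1)** If $\kappa:U\to U$ is linear and $\kappa(a)g=\kappa(g)a$ for all $a,g\in U$, then $\kappa$ is a scalar. Indeed, $\kappa(a)=\kappa(1)a$, and only constants multiply $U$ into $U$.

**(F2)** Let $L_0$ be the slice space of $\mathcal W$. If the block on $U'\times U$ of $M=\mathcal W(\cdot,\cdot,h)$ has rank at most one, then $h_0=0$. Indeed, that rank is $\dim(Uh_0)$. If it were one, $h_0$ would span an ideal and be a multiple of $z\prod(1\pm x_i)$, which is not in $U$. Such an $M$ thus equals $\ell(hf_0g_0)$. It is symmetric, is supported on $U\times U$, and satisfies $M(x_i,x_i)=M(1,1)$ and $M(z,z)=0$.

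In particular, $M=0$ implies $h=0$. Since $\mathcal W$ is symmetric, it is concise.

*Step 1: rank-1 matrices in nearby slice spaces.* By (F2), the rank-1 elements of $L_0$ are the multiples of $p_v\otimes p_v$, $v\in\{\pm1\}^3$, where $p_v(f)$ is the value of $f_0$ at $(v,0)$.

For $\mathcal Y$ near $\mathcal W$, consider the equations stating that $y\otimes y'$ lies in the slice space of $\mathcal Y$. Here $y,y'$ are near $p_v$, and $y(1)=y'(1)=1$. At $\mathcal W$, the linearized equations are $p_v\otimes\eta'+\eta\otimes p_v\in L_0$. By (F2), their solutions are $\eta=\eta'\in\mathbb R\partial_0$, where $\partial_0f=\partial f_0$. This solution does not extend to second order, since (F2) excludes

$$p_v\otimes\eta'+\eta\otimes p_v+\partial_0\otimes\partial_0\in L_0.$$

By the implicit function theorem, some of the equations express $(y,y')$ analytically in terms of $t=y(z)$ and $\mathcal Y$. A further equation then vanishes to order exactly two in $t$ at $\mathcal W$. Weierstrass preparation turns it into

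$$(t-t_v(\mathcal Y))^2=\delta_v(\mathcal Y).\tag{A.2}$$

Modulo (A.2), Weierstrass division gives $y=y_v^0+(t-t_v)y_v^1$, and similarly for $y'$.

Identify $B$ with the functions on $\{\pm1\}^3$. The $\delta_v$ define $\delta\in B$. Let $b:A\to A$ be the linear map such that $bf$ equals $y_v^0(f)+y_v^1(f)z$ at $v$, and define $c$ from $y'$ in the same way. Then $\theta(\mathcal Y)=(\delta,b,c)$ is analytic. Its value $\theta_0$ at $\mathcal W$ has $\delta=0$ and $bf=cf=f_0$. We put

$$\psi=\sum_v\delta_v.$$

For any triple $\theta=(\delta,b,c)$, let $f*g=fg+\delta\,\partial f\,\partial g$ be the product in $B[z]/(z^2-\delta)$. For $a\in A$, define the bilinear form

$$M_\theta(a)(f,g)=\ell\big(a\,(bf*cg)\big).$$

If all $\delta_v>0$, the image of $M_\theta$ is spanned by sixteen real matrices of rank at most one, obtained by evaluating at $(v,\pm\sqrt{\delta_v})$.

Suppose that $\mathcal Y$ has rank 16 and is near $\mathcal W$. Its slice space is spanned by sixteen rank-1 matrices. By compactness, each is near some $p_v\otimes p_v$ after scaling, and (A.2) allows at most two for each $v$. Hence all $\delta_v(\mathcal Y)>0$, and the slice space of $\mathcal Y$ is the image of $M_{\theta(\mathcal Y)}$.

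*Step 2: dependent configurations.* Consider tuples $q=(\delta,\xi_1,\xi_2,\xi_3,\zeta)\in B\times A^4$ near $(0,x_1,x_2,x_3,z)$, with all products taken using $*$. Let $F$ be the set of tuples for which $\xi_1^2,\xi_2^2,\xi_3^2,\zeta^2$ lie in the span of the eleven squarefree monomials of degree at most two in $\xi_1,\xi_2,\xi_3,\zeta$. These twenty equations have linearization

$$x_i\xi_i'\in A_2,\qquad2z\zeta'+\delta'\in A_2.\tag{A.3}$$

The twenty linear conditions are independent, since the $x_i$ are units and $zA+B=A$. So $F$ is a manifold of dimension 52.

Put $\chi=x_1x_2x_3$, and write $\delta=\delta_-+\delta_+\chi$ with $\delta_-\in B\cap A_2$ and $\delta_+\in\mathbb R$. By (A.3), $\delta_-$ is a submersion on $F$, and $\delta_+$ has zero derivative at the base point. In particular, $F_0=F\cap\{\delta_-=0\}$ is a manifold of dimension 45.

Now consider the tuples with

$$\delta=0,\qquad\zeta=ze+c_0+\textstyle\sum_ic_i\xi_i,\qquad e\in B,\ c_i\in\mathbb R,\tag{A.4}$$

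subject to the fifteen equations for the $\xi_i^2$. They form a manifold of dimension $48+8+4-15=45$. It lies in $F$ because $(ze)^2=0$, and so it coincides locally with $F_0$. Thus $\delta_+$ vanishes on $F_0$. Since its derivative vanishes at the base point,

$$\delta_+=o(\|\delta_-\|)\quad\text{on }F\text{ at the base point.}\tag{A.5}$$

Let $b_q:U\to A$ send $1,x_i,z$ to $1,\xi_i,\zeta$. Consider parameters $p=(q,e_1,e_2,P_1,P_2)$, where $q\in F$, the $e_i\in A$ are near 1, and the $P_i:A\to U$ are near $f\mapsto f_0$. Define

$$\Psi(p)=(\delta,\ e_1*b_qP_1,\ e_2*b_qP_2).$$

Then $M_{\Psi(p)}$ has constant rank 11. At the base point its kernel is $U$. Let $\mathsf E$ be the image of the derivative of $\Psi$ there.

*Step 3: the direction away from these configurations.* The derivative of $M_\theta$ at $\theta_0$ in a direction $\nu=(\delta',b',c')$ is

$$M'_\nu(a)(f,g)=\ell\big(a\,(b'f\cdot g_0+f_0\cdot c'g+\delta'\,\partial f_0\,\partial g_0)\big).$$

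Let $\nu_0$ have $\delta'=\chi$ and $b'f=c'f=f_1$. Then (4.2) reads

$$\mathcal W(\cdot,\cdot,h)=M_{\theta_0}(h_1)+M'_{\nu_0}(h_0).\tag{A.6}$$

For $\nu\in\mathsf E$, constant rank gives $M'_\nu(U)\subset\operatorname{im}M_{\theta_0}$. Since $\mathcal W$ is concise, $\nu_0\notin\mathsf E$. We claim that

$$M'_\nu(U)\subset L_0\quad\Longrightarrow\quad\nu\in\mathsf E+\mathbb R\nu_0.\tag{A.7}$$

Write $M'_\nu(a)=\mathcal W(\cdot,\cdot,h(a))$ and $\kappa(a)=h(a)_0$. For $f\in U'$ and $a,g\in U$, we have $\ell(ag\,b'f)=\ell(\kappa(a)gf)$. The left side is symmetric in $a,g$, so $\kappa$ is a scalar by (F1). After subtracting a multiple of $\nu_0$, we have $\kappa=0$.

Now $b'$ and $c'$ map $U'$ into $A_2^\perp=U$. Modulo $\mathsf E$, we may add to either of them any map into $U$, or any map $f\mapsto ef_0$ with $e\in A$. In particular, we may assume that they vanish on $U'$.

Since $\kappa=0$, the map $f\otimes g\mapsto b'f\cdot g+f\cdot c'g+\delta'\partial f\partial g$ sends the kernel of the multiplication $U\otimes U\to A$ into $U^\perp=A_2$. On skew tensors this says that $\varphi=b'-c'$ satisfies

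$$\varphi(f)g-\varphi(g)f\in A_2\qquad(f,g\in U).$$

We may assume $\varphi(1)=0$, and then $\varphi(U)\subset A_2$. Denote $x_1,x_2,x_3,z$ by $t_1,\dots,t_4$, and compare the terms of degree three for $f=t_i$, $g=t_k$. If $\varphi(t_i)$ contained a quadratic monomial without $t_i$, taking for $k$ the remaining index would give a contradiction. So its quadratic part is $t_i\sum_{m\ne i}l_{im}t_m$. The coefficient of $t_it_kt_m$ gives $l_{im}=l_{km}$ for distinct $i,k,m$.

Hence there is a linear form $l$ with $\varphi(f)-lf\in U$ for all $f\in U$. Modulo $\mathsf E$, we may thus assume $b'=c'$, and then also $b'(1)=0$. The kernel elements $x_i\otimes x_i-1\otimes1$ and $z\otimes z$ now give (A.3), with $\xi_i'=b'x_i$ and $\zeta'=b'z$. This proves (A.7).

*Step 4: sharpness.* Choose isomorphisms $k_p:U\to\ker M_{\Psi(p)}$ that depend smoothly on $p$ and equal the identity at the base point. For $u\ne0$, define an array by

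$$\Phi(p,u,\nu)(\cdot,\cdot,h)=M_{\Psi(p)+u\nu}\big(h_1+u^{-1}k_ph_0\big).$$

This extends smoothly to $u=0$. By (A.6), its value for the base parameter, $u=0$ and $\nu=\nu_0$ is $\mathcal W$.

If $q\in F_0$, then $\Phi(p,0,\nu)\in\overline S_{16}$. Indeed, by (A.5) we can move $q$ slightly within $F$ so that all $\delta_v>0$. For sufficiently small $u\ne0$, the array $\Phi$ then has rank at most 16. In particular, $\mathcal W\in\overline S_{16}$.

Moreover, $\psi(\mathbf H\cdot_3\Phi(p,0,\nu))=0$ for $q\in F_0$ and $\mathbf H$ near $\mathbf I$. The slice space contains $\operatorname{im}M_{\Psi(p)}$, where $\delta=0$. For each $v$, evaluation at $v$ therefore gives a solution of the equations of Step 1 over $\mathbb R[\varepsilon]/(\varepsilon^2)$ with nonconstant $t$. So (A.2) has a double root.

Fix a complement of $\mathsf E$ that contains $\nu_0$. Let arrays $\mathcal Y$ of rank 16 tend to $\mathcal W$. We can write $\theta(\mathcal Y)=\Psi(p)+\tilde\nu$, where $p$ tends to the base parameter and $\tilde\nu\to0$ in this complement. We have $\tilde\nu\ne0$, since $M_{\theta(\mathcal Y)}$ has rank 16.

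If $\tilde\nu/\|\tilde\nu\|\to\nu$ along a subsequence, then

$$M'_\nu(a)=\lim M_{\theta(\mathcal Y)}(k_pa)/\|\tilde\nu\|\in L_0\qquad(a\in U).$$

By (A.7), $\nu\in\mathbb R\nu_0$. Hence we may write $\tilde\nu=u\nu$ with $u\to0$ and $\nu\to\nu_0$. The arrays $\mathcal Y$ and $\Phi(p,u,\nu)$ have the same slice space, and both tend to $\mathcal W$. So

$$\mathcal Y=\mathbf H\cdot_3\Phi(p,u,\nu),\qquad\mathbf H\to\mathbf I.$$

By (A.5) and the definition of $\nu_0$,

$$\delta(\mathcal Y)=\delta_-(q)+u\chi+o(\|\delta_-(q)\|+|u|).$$

The first two terms lie in complementary subspaces, and all $\delta_v(\mathcal Y)$ are positive. Therefore

$$\|\delta_-(q)\|+|u|=O(\psi(\mathcal Y)).$$

Moving $q$ by $O(\|\delta_-(q)\|)$ into $F_0$ and setting $u=0$ gives an array $\mathcal Y'$ that satisfies (4.1). By taking limits, (4.1) holds on all of $\overline S_{16}$ near $\mathcal W$. The same limit shows that every nearby zero of $\psi$ in $\overline S_{16}$ has the form $\mathbf H\cdot_3\Phi(p,0,\nu)$ with $q\in F_0$.

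*Step 5: the zeros of $\psi$.* The form $\Phi(p,0,\nu)$ vanishes whenever two of its arguments lie in the respective spaces $\ker P_1$, $\ker P_2$, $U'$. These have dimension 11. Each combination of slices thus has an $11\times11$ zero block in suitable bases, which proves (a).

By Step 4 and (A.2), there is exactly one rank-1 matrix for each $v$, up to scale. The eight column vectors annihilate $\ker P_1$. By (A.4), they also annihilate one further direction, so they span a space of dimension at most four. They are near the $p_v$, which correspond to the vectors $(1,v)$.

No three vertices of the cube are collinear, and any seven span affine 3-space. So for any division of the eight vectors into two nonempty sets, the two ranks sum to at least five. This proves (b).

*Step 6: the centroid.* Let

$$\mathcal V=\mathcal W(P\cdot,\cdot,\cdot)=\mathcal W(\cdot,Q\cdot,\cdot)=\mathcal W(\cdot,\cdot,W\cdot).$$

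Then $\mathcal V$ vanishes whenever two arguments lie in $U'$, and (F2) shows that $P,Q,W$ preserve $U'$. For $f\in U'$ and $g,h\in U$, we have $\ell(Pf\cdot gh)=\ell(fg\,(Wh)_0)$. By (F1), the map $h\mapsto(Wh)_0$ is a scalar on $U$.

Subtract this multiple of the identity triple. Now $W$ maps into $U'$, so $\mathcal V$ vanishes if its first or second argument lies in $U'$. By (F2), $Q$ also maps into $U'$, so the same holds for the third argument. Hence $\mathcal V$ is supported on $U\times U\times U$, and its slices in every mode have the form described in (F2).

It follows that $\mathcal V$ is symmetric and is determined by its values on the fifteen squarefree monomials of degree at most three. So the centroid has dimension at most 16. Nearby arrays of rank 16 have centroids of dimension 16, and upper semicontinuity gives equality. ∎
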